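\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Efficient Balancing for the Local Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small\noindent
This paper gives a short proof that the series covariate balancing estimator of the local average treatment effect in \cite{heiler} is asymptotically normal and semiparametrically efficient. One linearization of the weights, proved with Taylor's formula and the variance of a sample mean, shows that the estimator exists and handles both its numerator and its denominator. No pseudo-true parameter, matrix inversion, or empirical process theory is needed. The argument also gives the leading bias term, and this shows that the original statement needs a correction. With $r$ covariates, a $q$ times continuously differentiable instrument propensity score, and $n^v$ series terms, the statement is true for exactly those exponents in the original range that satisfy $v\geq r/(2q+2)$. A condition on the shape of the covariate support, implicit in the original proof, is needed as well. Counterexamples show that neither restriction can be dropped.
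\end{abstract}

\section{Introduction}
Many instruments are credible only after conditioning on covariates. The local average treatment effect (LATE) is then a ratio of two inverse probability weighted contrasts. \cite{heiler} estimates the weights by forcing a growing number of covariate moments to agree exactly between the two instrument groups. His main result, Theorem 4.1, says that the resulting estimator is asymptotically normal and attains the semiparametric efficiency bound.\footnote{We refer throughout to the arXiv version of July 2020 and have not compared it with the later journal version.} This paper gives a direct proof.

The main observation is that the gradient of the objective function, the denominator of the estimator, and its centered numerator are all weighted sample means with the same weights. It is therefore enough to linearize one weighted mean of an arbitrary vector $R$. Taking $R$ to be the series basis proves that the estimator exists and locates it. Taking $R$ to be the treatment handles the denominator. Taking $R$ to be a suitable residual handles the numerator, because the linear term then does not depend on the estimated coefficients at all.

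That linear term is a deterministic bias, and the original assumptions do not always make it negligible. The theorem as printed is therefore false. For one covariate and a propensity score with seven derivatives, for example, it allows $n^v$ series terms for $1/24<v<1/9$. We prove it for $1/16\leq v<1/9$ and refute it for $1/24<v<1/16$. In general we obtain an expansion on the whole original range of $v$, and from it a necessary and sufficient condition for the claimed limit. We also spell out a support condition that the original proof inherits from \cite{hir}, weaken it, and show that it cannot be omitted. No smoothness or moment assumption is strengthened.

The LATE is due to \cite{ia}. \cite{abadie} and \cite{frolich} identify it with covariates, and the latter derives the efficiency bound. \cite{dhl} attain the bound with the series logit estimator of \cite{hir}. \cite{heiler} replaces the likelihood with the tailored loss of \cite{zhao}, whose first order conditions are the balancing equations of \cite{ir}. Following \cite{zhao}, his proof adapts two lemmas of \cite{hir}, one for a pseudo-true coefficient vector and one for its sample counterpart. It then takes the asymptotically linear representation from that paper. \cite{suw} treat parametric versions of the estimator by M-estimation.

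Other efficiency proofs concern related estimators under selection on observables. \cite{cyz} expand calibration weights around their population version. \cite{fan} use Bernstein inequalities for matrices and U-statistics, and \cite{wz} use bracketing entropy. These two papers require much less smoothness of the propensity score than is assumed here. \cite{hd} give a streamlined argument for least squares imputation. It relies on a closed form for the implied weights, an inverse Gram matrix, and bounds on conditional variances and population weights, none of which are used below.

Several of our ingredients are known. Using exact balance to subtract a series approximation of the outcome regression is standard in the papers just cited. The particular regression function that we subtract is the optimal balancing function of \cite{fan}. Biases that are products of two approximation errors appear in \cite{newey94} and \cite{dn}, see also \cite{nr} and \cite{hd}. Locating a root by the sign of a gradient on a sphere is a classical device \citep{portnoy}. Our contribution is the reduction of the whole proof to one linearization, together with the exact range of validity of the theorem.

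Section \ref{sec:id} sets out the model and Section \ref{sec:est} the estimator. Section \ref{sec:prop} states the results, Section \ref{sec:ext} gives two extensions, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Identification and Balancing Weights}\label{sec:id}
Let $Z$ be a binary instrument and $X$ a vector of covariates with support $\cX\subset\R^r$. The binary treatment is $D=D(Z)$ and the outcome is $Y=Y(D,Z)$, where $D(z)$ and $Y(d,z)$ denote potential values. Write $\pi(x)=P(Z=1|X=x)$. We keep the numbering of the assumptions in \cite{heiler}:
{\itshape
\begin{enumerate}
\item[A.1)] Given $X$, the potential outcomes and treatments are jointly independent of $Z$.
\item[A.2)] $Y(d,0)=Y(d,1)=:Y(d)$ almost surely for $d=0,1$.
\item[A.3)] $D(1)\geq D(0)$ almost surely.
\item[A.4)] $\Gamma:=E[D(1)-D(0)]\neq0$.
\item[A.5)] $\delta<\pi<1-\delta$ on $\cX$ for some $\delta>0$.
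\item[A.6)] The $n$ units are independent draws from this population.
\end{enumerate}}

The target is $\tau=E[Y(1)-Y(0)|D(1)>D(0)]$. We suppress the argument of functions of $X$. Let $s=2Z-1$ and $L(u)=1/(1+e^{-u})$. A candidate log-odds function $f$ gives the signed inverse probability weight
\begin{equation}
\alpha(f)=\frac{Z}{L(f)}-\frac{1-Z}{1-L(f)}=s(1+e^{-sf}).
\end{equation}
The true log-odds function is $f_0=\ln(\pi/(1-\pi))$. Put
\[
\alpha_0=\alpha(f_0),\qquad b=e^{-sf_0}=Z\frac{1-\pi}{\pi}+(1-Z)\frac{\pi}{1-\pi}.
\]
Both are at most $1/\delta$ in absolute value. By A.1, A.2, and A.5,
\[
E[\alpha_0D]=\Gamma,\qquad E[\alpha_0Y]=E[(D(1)-D(0))(Y(1)-Y(0))],
\]
and the last expression equals $\tau\Gamma$ by A.3 and A.4. So the residual $U=Y-\tau D$ satisfies $E[\alpha_0U]=0$. Define
\[
g_z=E[U|X,Z=z],\qquad h=(1-\pi)g_1+\pi g_0.
\]
Averaging over the two values of $Z$ gives three identities on which the proof rests:
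\begin{equation}\label{eq:three}
E[\alpha_0|X]=0,\qquad E[b|X]=1,\qquad E[bU|X]=h.
\end{equation}

\section{The Series Balancing Estimator}\label{sec:est}
List the monomials in $r$ variables in order of nondecreasing total degree, and let $\PK$ be the span of the first $K$. Let $\phi=(\phi_1,\dots,\phi_K)'$ be a basis of $\PK$ with $E[\phi\phi']=I_K$, and write $\Pn$ for the sample mean. At the index $f=\phi'\theta$, the tailored objective of \cite{heiler} is
\[
s\ln\frac{L(f)}{1-L(f)}-(Z-L(f))\Big(\frac1{L(f)}-\frac1{1-L(f)}\Big)=1+sf-e^{-sf}.
\]
His estimator is thus given by
\begin{equation}\label{eq:est}
\hat f\in\arg\max_{f\in\PK}\Pn[sf-e^{-sf}],\qquad
\hat\Gamma=\Pn[\alpha(\hat f)D],\qquad
\hat\tau=\frac{\Pn[\alpha(\hat f)Y]}{\hat\Gamma}.
\end{equation}
Since $u-e^{-u}$ is strictly concave, all maximizers agree at the sample points and give the same estimate. The gradient of the objective in $\theta$ is $\Pn[\alpha(f)\phi]$. Hence a maximizer balances the whole series space:
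\begin{equation}\label{eq:bal}
\Pn[\alpha(\hat f)\,p]=0\qquad\text{for all }p\in\PK.
\end{equation}

\section{Statistical Properties}\label{sec:prop}
\subsection{Asymptotic Normality and Efficiency}
A function on $\cX$ is in $C^k$ if it has a $k$ times continuously differentiable extension to a neighborhood of $\cX$. The regularity conditions are as follows:
{\itshape
\begin{enumerate}
\item[B.1)] $\cX$ is compact, and $X$ has a $C^2$ density that is bounded away from zero on $\cX$.
\item[B.2)] $m_z=E[Y|X,Z=z]$ and $\mu_z=E[D|X,Z=z]$ are in $C^1$ for $z=0,1$.
\item[B.3)] $\pi\in C^q$ for some $q\geq7r$.
\item[B.4)] $E[Y(d)^2]<\infty$ for $d=0,1$.
\item[B.5)] $K\asymp n^v$, where $1/(4(q/r-1))<v<1/9$.
\item[B.6)] For some $c>0$, each point of $\cX$ lies in a parallelepiped $Q\subset\cX$ of volume at least $c$.
\end{enumerate}}

Assumptions B.1--B.5 are those of \cite{heiler}. He writes $K=O(n^v)$, which we read as an exact order, since the lower bound on $v$ would otherwise have no content. Assumption B.6 is not on his list, but the results of \cite{hir} that he invokes take $\cX$ to be a product of intervals. B.6 covers that case, as well as any finite union of convex bodies.

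Let $\Pi$ be the projection onto $\PK$ in the norm $\|f\|_2=E[f^2]^{1/2}$, and define
\begin{equation}
B_K=E[(f_0-\Pi f_0)(h-\Pi h)].
\end{equation}
The semiparametric efficiency bound for $\tau$ \citep{frolich} is
\begin{equation}\label{eq:V}
V=\frac1{\Gamma^2}\bigg(E[(g_1-g_0)^2]+\sum_{z=0,1}E\bigg[\frac{\Var(U|X,Z=z)}{P(Z=z|X)}\bigg]\bigg).
\end{equation}
Substituting $g_z=m_z-\tau\mu_z$ and expanding the conditional variance of $Y-\tau D$ gives the formula in \cite{heiler}.

\begin{theorem}[Efficient Balancing]\label{thm}
Under A.1--A.6 and B.1--B.6, the estimator \eqref{eq:est} exists with probability tending to one, $\hat\Gamma\overset{p}{\to}\Gamma$, and
\begin{equation}\label{eq:exp}
\hat\Gamma(\hat\tau-\tau)=\Pn[\alpha_0(U-h)]+B_K+o_p(n^{-1/2}).
\end{equation}
Consequently,
\begin{equation}\label{eq:clt}
\sqrt n(\hat\tau-\tau)\overset{d}{\to}\mathcal N(0,V)
\end{equation}
holds if and only if $\sqrt nB_K\to0$. In particular, it holds whenever $v\geq r/(2q+2)$.
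\end{theorem}

Since $r/(2q+2)<1/14$, the exponents $1/14\leq v<1/9$ work for every admissible $r$ and $q$. The two lower bounds on $v$ have different roles. The one in B.5 ensures that $\hat f-f_0$ is uniformly $o_p(n^{-1/4})$, so that the weights can be linearized. The one in Theorem \ref{thm} removes the bias that is left after linearization.

\subsection{Necessity of the Restrictions}
The original theorem asserts \eqref{eq:clt} under A.1--A.6 and B.1--B.5 alone. The next two results show that this assertion fails if either of our two restrictions is removed. Neither is used in the proof of Theorem \ref{thm}.

\begin{prop}\label{prop:rate}
Let $q\geq7r$, and let $K$ satisfy B.5 with $v<r/(2q+2)$. There is a distribution satisfying A.1--A.6 and B.1--B.6, with $X$ uniform on a cube, under which $\sqrt n(\hat\tau-\tau)$ is not bounded in probability.
\end{prop}

Such exponents exist for all $q\geq7r$, because $4(q-r)>2q+2$. The range in B.5 goes back to \cite{hir}. We make no claim here about their likelihood based estimator.

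\begin{prop}\label{prop:supp}
For $r=2$ there is a distribution satisfying A.1--A.6 and B.1--B.4, with $\pi$, $m_z$, and $\mu_z$ constant, under which \eqref{eq:clt} fails whenever $K\asymp n^v$ and $0<v<1/9$.
\end{prop}

In this example $B_K=0$, but the support has a cusp. A polynomial can single out the observation nearest the tip, and balancing that polynomial forces very large weights.

\section{Extensions}\label{sec:ext}
\subsection{Smoother Conditional Means}
The limit \eqref{eq:clt} holds on the entire range in B.5 if $C^1$ is replaced with $C^{q-2r}$ in B.2. Indeed, then $h\in C^{q-2r}$, so the Cauchy--Schwarz inequality and \eqref{eq:jackson} below give $B_K=o(K^{-2(q/r-1)})=o(n^{-1/2})$.

\subsection{Other Bases and More Series Terms}
Let $\PK$ be any $K$-dimensional space of bounded functions with orthonormal basis $\phi$. Besides A.1--A.6 and B.4, the proof of \eqref{eq:exp} uses only that $\|h-\Pi h\|_2\to0$ and
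\[
\sup_{\cX}|\phi|\cdot\Big(\sqrt{K/n}+\inf_{p\in\PK}\sup_{\cX}|f_0-p|\Big)=o(n^{-1/4}).
\]
It therefore applies to splines or wavelets whenever these conditions hold. For power series, it allows $1/6$ in place of $1/9$ in B.5.

\section{Concluding Remarks}\label{sec:con}
Efficiency of the series balancing estimator follows from exact balance, the identities \eqref{eq:three}, and one linearization. On a regular support and in the range B.5, the only obstacle is the bias $B_K$, the inner product of the parts of $f_0$ and $h$ that the series misses. We bound the Taylor remainder in the supremum norm, which keeps the argument short but limits how fast $K$ may grow. We have not tried to find the largest admissible rate.

\begin{appendices}
\section{}
Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|W\|_2=E[|W|^2]^{1/2}$. For any function $W$ of one observation, summing the variances of its entries gives
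\begin{equation}\label{eq:var}
E\big|(\Pn-E)[W]\big|\leq\|W\|_2/\sqrt n.
\end{equation}

\subsection{Proof of Theorem \ref{thm}}
\subsubsection{Two Facts about Power Series}
Let $\ell$ be the largest integer such that $\PK$ contains all polynomials of degree at most $\ell$. Then $\ell^r\asymp K$, and every element of $\PK$ has degree at most $\ell+1$.

Jackson's theorem states that a compactly supported $C^k$ function on $\R^r$ can be approximated by polynomials of degree at most $\ell$ with error $o(\ell^{-k})$, uniformly on any fixed cube \citep[see][]{bbl}. After multiplying by a smooth cutoff, this gives
\begin{equation}\label{eq:jackson}
\inf_{p\in\PK}\sup_\cX|F-p|=o(K^{-k/r})\qquad\text{for }F\in C^k.
\end{equation}
By A.5, B.2, and B.3, it applies to $f_0$ with $k=q$ and to $h$ with $k=1$.

The second fact is the familiar bound \citep[cf.][]{newey97}
\begin{equation}\label{eq:zeta}
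\zeta:=\sup_\cX|\phi|=O(K).
\end{equation}
To check it under B.6, take $x\in Q\subset\cX$ and $p\in\PK$. Map $Q$ affinely onto $[-1,1]^r$ and expand $p$ in products of Legendre polynomials. Normalized for the uniform distribution, the Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. The Cauchy--Schwarz inequality, B.1, and B.6 give
\[
p(x)^2\leq\Big(\sum_{j=0}^{\ell+1}(2j+1)\Big)^r\frac1{\operatorname{vol}Q}\int_Qp^2\leq CK^2\|p\|_2^2,
\]
with $C$ independent of $x$, $p$, and $K$. The choice $p=\phi(x)'\phi$ yields \eqref{eq:zeta}.

\subsubsection{Linearization of Weighted Means}
Choose $f_K\in\PK$ with $a:=\sup_\cX|f_K-f_0|=O(K^{-q/r})$. By \eqref{eq:zeta} and B.5,
\[
\zeta\big(\sqrt{K/n}+a\big)=O\big(n^{(3v-1)/2}+n^{-v(q/r-1)}\big)=o(n^{-1/4}).
\]
As $\zeta\geq1$, we can therefore fix a deterministic radius $\rho=\rho_n$ such that
\begin{equation}\label{eq:rho}
\sqrt{K/n}+a=o(\rho),\qquad \varepsilon:=a+\zeta\rho=o(n^{-1/4}).
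\end{equation}
Write the elements of $\PK$ as $f_0+\eta_t$, where
\[
\eta_t=f_K-f_0+\phi't,\qquad t\in\R^K.
\]
Then $|\eta_t|\leq\varepsilon$ on $\cX$ for $|t|\leq\rho$. Let $n$ be so large that $\varepsilon\leq1$.

\begin{lemma}\label{lem}
Let $R$ be a square integrable vector function of one observation. Both $R$ and its dimension may depend on $n$. Then, uniformly in $|t|\leq\rho$,
\[
\Pn[\alpha(f_0+\eta_t)R]=\Pn[\alpha_0R]-E[b\eta_tR]+o_p\big(n^{-1/2}\big)\|R\|_2 .
\]
\end{lemma}

\begin{proof}
Since $\alpha(f_0+\eta_t)-\alpha_0=sb(e^{-s\eta_t}-1)$, the remainder equals
\[
\Pn\big[sb(e^{-s\eta_t}-1+s\eta_t)R\big]-(\Pn-E)[b(f_K-f_0)R]-(\Pn-E)[bR\phi']\,t.
\]
Use $|e^{-u}-1+u|\leq u^2$ for $|u|\leq1$ in the first term, and \eqref{eq:var} in the other two. The supremum over $|t|\leq\rho$ of the norm of the remainder then has expectation at most
\[
\frac1\delta\Big(\varepsilon^2+\frac{a}{\sqrt n}+\frac{\zeta\rho}{\sqrt n}\Big)\|R\|_2=o(n^{-1/2})\|R\|_2 .
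\]
Markov's inequality completes the proof.
\end{proof}

\subsubsection{Three Applications}
\emph{Existence.} Take $R=\phi$, so that $\|R\|_2=\sqrt K$. The left side in Lemma \ref{lem} is the gradient $G(t)$ of the objective in \eqref{eq:est}. Since $E[b|X]=1$ and $E[\phi\phi']=I_K$,
\[
G(t)=-t+\Pn[\alpha_0\phi]-E[(f_K-f_0)\phi]+o_p\big(\sqrt{K/n}\big).
\]
The second term has mean zero by \eqref{eq:three}, so it is $O_p(\sqrt{K/n})$ by \eqref{eq:var}. The third has norm at most $a$ by Bessel's inequality. Thus $G(t)=-t+o_p(\rho)$ uniformly in $|t|\leq\rho$, by \eqref{eq:rho}. With probability tending to one, $t'G(t)<0$ on the whole sphere $|t|=\rho$. The maximum of the objective over the ball is then attained at an interior point $\hat t$, which is a global maximizer by concavity. We work on this event and take $\hat f=f_0+\eta_{\hat t}$.

\medskip\noindent
\emph{Denominator.} Take $R=D$. Since $|E[b\eta_tD]|\leq\varepsilon$, we get $\hat\Gamma=\Pn[\alpha_0D]+o_p(1)\overset p\to\Gamma\neq0$.

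\medskip\noindent
\emph{Numerator.} Take $R=U-\Pi h$. Its norm is at most $\|U\|_2+\|h\|_2$, which is finite by B.4. The function $h-\Pi h$ is orthogonal to $\PK$, which contains $f_0+\eta_t$ and $\Pi f_0$. So \eqref{eq:three} gives, for every $t$,
\[
E[b\eta_tR]=E[\eta_t(h-\Pi h)]=-E[f_0(h-\Pi h)]=-B_K.
\]
By the balancing equations \eqref{eq:bal} and Lemma \ref{lem},
\[
\hat\Gamma(\hat\tau-\tau)=\Pn[\alpha(\hat f)U]=\Pn[\alpha(\hat f)R]=\Pn[\alpha_0(U-\Pi h)]+B_K+o_p(n^{-1/2}).
\]
Finally, $\alpha_0(h-\Pi h)$ has mean zero and norm at most $\|h-\Pi h\|_2/\delta\to0$. Its sample mean is $o_p(n^{-1/2})$ by \eqref{eq:var}, and \eqref{eq:exp} follows.

\subsubsection{Limit Distribution}
The variable $\alpha_0(U-h)$ has mean zero, because $E[\alpha_0U]=0$ and $E[\alpha_0|X]=0$. Checking $Z=0$ and $Z=1$ shows that
\[
\alpha_0(U-h)=(g_1-g_0)+\alpha_0(U-g_Z).
\]
The two summands are orthogonal, so its variance is $\Gamma^2V$ by \eqref{eq:V}. If $\sqrt nB_K\to\beta\in\R$ along a subsequence, then \eqref{eq:exp}, the central limit theorem, and Slutsky's lemma give $\sqrt n(\hat\tau-\tau)\overset d\to\mathcal N(\beta/\Gamma,V)$ along it. If $\sqrt nB_K$ is unbounded, then $\sqrt n(\hat\tau-\tau)$ is not bounded in probability. So \eqref{eq:clt} is equivalent to $\sqrt nB_K\to0$. By \eqref{eq:jackson},
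\[
|B_K|\leq\|f_0-\Pi f_0\|_2\,\|h-\Pi h\|_2=o\big(n^{-v(q+1)/r}\big),
\]
which is $o(n^{-1/2})$ when $v\geq r/(2q+2)$. \qed

\subsection{Proof of Proposition \ref{prop:rate}}
Let $X$ be uniform on $I^r$, where the interval $I$ is one period of the cosine. Let $C_b^k$ be the Banach space of functions on $\R^r$ with bounded continuous derivatives of orders $0,\dots,k$. Given $f\in C_b^q$ and $g\in C_b^1$, set
\[
\pi=L(f),\qquad D(z)=z,\qquad Y(0)=Y(1)=g(X)+N,
\]
where $N$ is standard normal and independent of $(X,Z)$. All assumptions hold, with $\tau=0$, $f_0=f$, and $h=g$. The bias is the bounded bilinear form
\[
B_K(f,g)=E[(f-\Pi f)(g-\Pi g)].
\]
By \eqref{eq:exp}, it suffices to find one pair $(f,g)$ for which $\sqrt nB_K(f,g)$ is unbounded.

The functions $e_j(x)=\sqrt2\cos(jx_1)$, $j\geq1$, are orthonormal. Let $\Pi_1$ be the projection onto the polynomials in $x_1$ of degree at most $\ell+1$. Averaging over $x_2,\dots,x_r$ maps $\PK$ into this space, preserves inner products with $e_j$, and does not increase norms. Hence $\|\Pi e_j\|_2\leq\|\Pi_1e_j\|_2$. As $\Pi_1$ has rank $\ell+2$, Bessel's inequality gives $\sum_j\|\Pi_1e_j\|_2^2\leq\ell+2$. So some $j\leq2\ell+4$ satisfies
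\[
B_K(e_j,e_j)=1-\|\Pi e_j\|_2^2\geq1/2.
\]
The norm of this $e_j$ in $C_b^k$ is $O(\ell^k)$. The norm of $\sqrt nB_K$ on $C_b^q\times C_b^1$ is therefore at least a positive constant times
\[
\sqrt n\,\ell^{-(q+1)}\asymp n^{1/2-v(q+1)/r}\to\infty.
\]
The uniform boundedness principle, applied to each argument in turn, gives a fixed pair $(f,g)$ with $\sup_n\sqrt n|B_K(f,g)|=\infty$. \qed

\subsection{Proof of Proposition \ref{prop:supp}}
Let $X$ be uniform on the closure of
\[
\{x\in\R^2:\ 0<x_1\leq1,\ 0\leq x_2\leq x_1^{-2}e^{1-1/x_1}\},
\]
a compact set of area one. Let $\pi=1/2$ and $D(z)=z$, and let $Y(0)=Y(1)$ be standard normal and independent of $(X,Z)$. Then $\tau=0$ and $V=4$. The following two events have probability tending to one.
\begin{enumerate}
\item[(i)] \emph{Every nonzero $p\in\PK$ has $s_ip(X_i)>0$ for at least $n/3$ observations.} Each event $\{s\phi'\theta>0\}$ with $\theta\neq0$ has probability $1/2$, and these half-spaces form a class of VC dimension at most $K$. By the Vapnik--Chervonenkis inequality \citep[Chapters 12 and 13]{dgl}, the probability that one of their sample frequencies differs from $1/2$ by more than $u$ is at most $8(n+1)^Ke^{-nu^2/32}$. Take $u=1/6$.
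\item[(ii)] \emph{The two smallest first coordinates $X_{i1}$ differ by at least $(\ln n)^{-3}$.} The variables $1/X_{i1}-1$ are standard exponential. Their maximum is at most $2\ln n$ with probability at least $1-1/n$, and the gap $T$ between the largest two is standard exponential. The difference in question is then at least $T/(1+2\ln n)^2$.
\end{enumerate}
Work on these events. By (i) applied to $-p$, the concave objective tends to $-\infty$ along every ray, so $\hat f$ exists. Put $w_i=1+e^{-s_i\hat f(X_i)}$ and $\bar w=\Pn[w]$. Apply \eqref{eq:bal} to $p(x)=(1-x_1+\min_iX_{i1})^\ell$. This polynomial equals one at one observation and lies in $[0,e^{-\ell/(\ln n)^3}]$ at all others. Hence $1\leq n\bar we^{-\ell/(\ln n)^3}$. Since $\ell\asymp n^{v/2}$, it follows that $\bar w\to\infty$.

In particular $\hat f\neq0$ for large $n$, so by (i) at least a third of the weights are below $2$. The Cauchy--Schwarz inequality, applied to the others, gives $\bar w\leq2+(\tfrac23\Pn[w^2])^{1/2}$. Thus $\Pn[w^2]/\bar w^2\geq5/4$ for large $n$.

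Balancing the constant function gives $\hat\Gamma=\bar w/2$. Conditionally on all $(X_i,Z_i)$, the variable $\sqrt n\hat\tau=2\sqrt n\,\Pn[swY]/\bar w$ is therefore centered normal with variance $4\Pn[w^2]/\bar w^2\geq5$. So
\[
\limsup_nP(|\sqrt n\hat\tau|\leq1)\leq P(|\mathcal N(0,5)|\leq1)<P(|\mathcal N(0,4)|\leq1),
\]
and \eqref{eq:clt} fails. \qed
\end{appendices}

\begin{thebibliography}{99}

\bibitem[Abadie(2003)]{abadie}
Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113(2):231--263.

\bibitem[Bagby et~al.(2002)]{bbl}
Bagby, T., Bos, L., and Levenberg, N. (2002). Multivariate simultaneous approximation. \emph{Constructive Approximation}, 18(4):569--577.

\bibitem[Chan et~al.(2016)]{cyz}
Chan, K.~C.~G., Yam, S.~C.~P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{Journal of the Royal Statistical Society, Series B}, 78(3):673--700.

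\bibitem[Devroye et~al.(1996)]{dgl}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Donald et~al.(2014)]{dhl}
Donald, S.~G., Hsu, Y.-C., and Lieli, R.~P. (2014). Testing the unconfoundedness assumption via inverse probability weighted estimators of (L)ATT. \emph{Journal of Business \& Economic Statistics}, 32(3):395--415.

\bibitem[Donald and Newey(1994)]{dn}
Donald, S.~G. and Newey, W.~K. (1994). Series estimation of semilinear models. \emph{Journal of Multivariate Analysis}, 50(1):30--40.

\bibitem[Fan et~al.(2023)]{fan}
Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y., and Yang, X. (2023). Optimal covariate balancing conditions in propensity score estimation. \emph{Journal of Business \& Economic Statistics}, 41(1):97--110.

\bibitem[Fr\"olich(2007)]{frolich}
Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics}, 139(1):35--75.

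\bibitem[Han and Ding(2026)]{hd}
Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

\bibitem[Heiler(2020)]{heiler}
Heiler, P. (2020). Efficient covariate balancing for the local average treatment effect. arXiv:2007.04346.

\bibitem[Hirano et~al.(2003)]{hir}
Hirano, K., Imbens, G.~W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71(4):1161--1189.

\bibitem[Imai and Ratkovic(2014)]{ir}
Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{Journal of the Royal Statistical Society, Series B}, 76(1):243--263.

\bibitem[Imbens and Angrist(1994)]{ia}
Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62(2):467--475.

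\bibitem[Newey(1994)]{newey94}
Newey, W.~K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62(6):1349--1382.

\bibitem[Newey(1997)]{newey97}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, 79(1):147--168.

\bibitem[Newey and Robins(2018)]{nr}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Portnoy(1984)]{portnoy}
Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. \emph{The Annals of Statistics}, 12(4):1298--1309.

\bibitem[S{\l}oczy\'nski et~al.(2025)]{suw}
S{\l}oczy\'nski, T., Uysal, S.~D., and Wooldridge, J.~M. (2025). Abadie's kappa and weighting estimators of the local average treatment effect. \emph{Journal of Business \& Economic Statistics}, 43(1):164--177.

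\bibitem[Wang and Zubizarreta(2020)]{wz}
Wang, Y. and Zubizarreta, J.~R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107(1):93--105.

\bibitem[Zhao(2019)]{zhao}
Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{The Annals of Statistics}, 47(2):965--993.

\end{thebibliography}
\end{document}
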